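# A Short Proof of the Characterization of Insensitive Microaggregation via Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract** A microaggregation algorithm is insensitive if replacing one input record replaces at most one record in each cluster. Soria-Comas, Domingo-Ferrer, Sánchez and Martínez consider algorithms that repeatedly remove the $k$ smallest records, and characterize the insensitive ones as those that use a fixed sequence of total orders. We give a short proof with no case analysis. Sufficiency follows from a single observation on sorted lists, applied to an order and to its reverse. Necessity follows from a single pair of data sets on two values. It holds for $k\ge2$, when data sets may have any size and repeated records, and the orders available to an execution do not depend on its input. We show that necessity is false if the orders may be chosen as a function of the input. For bounded numerical data we recover the resulting noise reduction for differential privacy, provided that centroids are perturbed once each and released in cluster order.

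**Keywords** Microaggregation, $k$-Anonymity, Differential privacy, Sensitivity, Total orders

## 1 Introduction

Microaggregation partitions a data set into clusters of at least $k$ records and publishes the cluster centroids. A mean of $k$ records reacts little to any one of them, so centroids should need less noise than individual records to become differentially private. The obstacle is that the partition also depends on the data, and one modified record may rearrange it completely.

Soria-Comas et al. [10] overcome this obstacle with *insensitive* algorithms, in which every cluster changes by at most one record. Their main theorem [10, Proposition 2] concerns algorithms that form each cluster from the $k$ smallest remaining records, under an order that may differ from cluster to cluster. It states that such an algorithm is insensitive exactly when its orders are total and are the same in every execution.

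Their proof has four parts. For sufficiency, an argument that follows displaced records through a chain of clusters is reused to compare the first clusters, and four cases are then examined to compare the records left over. For necessity, varying orders and ties are discussed separately and informally.

### 1.1 Contribution and plan of this paper

We prove each direction with one argument.

- *Sufficiency.* The records left after removing the $k$ smallest are themselves the smallest records under the reverse order. Hence one two-sentence lemma handles both the cluster and the remainder, and we never ask where the modified record goes.
- *Necessity.* A tie and a varying order have the same effect: at some step, either of two values can come first. For $k\geq 2$, this produces two neighboring data sets, made of copies of those values, whose largest clusters are disjoint.

The necessity argument in [10] takes the orders as given and then chooses the data, and we prove necessity in that sense. The statement could also be read as covering orders computed from the input. Under that reading necessity is false, and we give a counterexample for every $k\ge2$.

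Section 2 covers earlier work and definitions. Section 3 contains the proof, followed by the counterexample. Section 4 derives the privacy guarantee, and Section 5 concludes.

## 2 Related work and background

### 2.1 Related work

The characterization also appears in the thesis of Soria-Comas [9, Proposition 7]. A related notion, stable microaggregation, was later proposed in [5].

The closest argument we know outside microaggregation is due to Berger et al. [1, Section 2.1]. They remove one element at a time under fixed orders and show that the remainders of neighboring sets stay neighbors. Their proof is by contradiction and distinguishes whether a differing element is removed. Iterating it controls the remainders for any $k$, but this alone does not control the clusters. For instance, removing the minimum and the maximum from $\{1,2,3,4\}$ and from $\{2,3,4,5\}$ leaves neighboring remainders, although the removed pairs are disjoint.

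In private learning, the same procedure of sorting and removing is studied in [8,2], where the propagation of one added or deleted record is called the domino effect. Treating a replacement as a deletion followed by an insertion gives a bound of two changes per cluster, whereas insensitivity requires one.

The fact that an insertion shifts a sorted list by at most one place is folklore. Fang and Chang [4] use such a shift to bound the sensitivity of sorted and grouped real numbers. Composing maps that preserve closeness of data sets is also standard, as in McSherry's stable transformations [7]. We claim neither idea. Our contribution is to use order reversal so that these two ideas suffice, and to give a single explicit construction for necessity. No earlier result is invoked in Section 3.

### 2.2 Background on microaggregation

A *data set* is a finite multiset of records with values in a domain $D$. Repetitions are allowed, as they are in [10]. We write $+$ for the sum of multisets and $a^t$ for $t$ copies of the value $a$.

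**Definition 1 (Neighbors)** Two data sets are *neighbors* if they can be written as $S+x$ and $S+x'$ for some data set $S$ and records $x,x'$, possibly equal.

An *order* is a strict partial order $<$ on $D$. Two distinct values are *tied* if neither is below the other, and the order is *total* if it has no ties. To *sort* a data set is to list it so that $a$ precedes $b$ whenever $a<b$, with ties resolved arbitrarily. Under a total order the sorted list is unique.

Algorithm 1 is the scheme of [10, Algorithm 2]. We make explicit the nonempty family $\mathcal O$ of sequences of orders that its executions may use. The algorithm *uses a fixed sequence of total orders* if $\mathcal O$ has exactly one member and all orders in that member are total.

**Algorithm 1** Microaggregation by successive orders

```
let X be a data set with at least k records
let (<_0, <_1, ...) be any sequence in O

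i := 0
while |X| ≥ 2k do
    sort X by <_i
    move the first k records of X to a new cluster C_i
    i := i + 1
end while
C_i := X
return C_0, ..., C_i
```

On $n$ records the algorithm forms $\lfloor n/k\rfloor$ clusters. All have size $k$, except that the last may be larger.

**Definition 2 (Insensitivity [10])** A microaggregation algorithm is *insensitive* if, for any two executions on neighboring data sets, some bijection between their clusters pairs each cluster with a neighbor.

For $k=1$, Algorithm 1 is always insensitive, because any two singletons are neighbors. The characterization therefore concerns $k\ge2$, as does the definition of $k$-anonymity in [10].

### 2.3 Background on differential privacy

The following is needed only in Section 4. A randomized function $\kappa$ is *$\varepsilon$-differentially private* if
$$\Pr[\kappa(X)\in E]\le e^{\varepsilon}\Pr[\kappa(X')\in E]$$
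for all neighbors $X,X'$ and all events $E$. The *sensitivity* of a function $f$ with values in $\mathbb R^p$ is the supremum of $\|f(X)-f(X')\|_1$ over neighbors. If the sensitivity is at most $s$, then adding independent Laplace noise of scale $s/\varepsilon$ to every coordinate of $f$ is $\varepsilon$-differentially private [3].

## 3 Insensitivity through truncation

### 3.1 The characterization

To *truncate* a data set of size $n$ is to keep its first $t$ records under a given total order, for a given $t$ with $1\le t\le n$.

**Lemma 1** *The same truncation, applied to two neighbors, yields two neighbors.*

*Proof.* The sorted lists of $S+x$ and $S+x'$ each arise from that of $S$ by one insertion, which moves no entry by more than one place. Thus both truncations, which have $t$ records, contain the first $t-1$ records of $S$. □

**Proposition 1** *Let $k\ge2$. Algorithm 1 is insensitive if and only if it uses a fixed sequence of total orders.*

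*Proof. Sufficiency.* Step $i$ splits the current data set $X$ into two truncations: the cluster is its first $k$ records under $<_i$, and the remainder is its first $|X|-k$ records under the reverse order. Every cluster, including the last, is therefore obtained from the input by a succession of truncations that is the same for all inputs of a given size. By Lemma 1, neighboring inputs have neighboring $i$-th clusters for every $i$.

*Necessity.* Suppose that some order has a tie or that two sequences in $\mathcal O$ differ. Then there are values $a\ne b$ and a step $i$ at which some sequence allows $a$ before $b$, and some sequence allows $b$ before $a$. Take the least such $i$. At each step $j<i$, all sequences force the same value $c_j\in\{a,b\}$ to come before the other. Let
$$S=c_0^k+\dots+c_{i-1}^k+a^k+b^k .$$

On the neighbors $S+a$ and $S+b$, every execution begins by removing $c_0^k,\dots,c_{i-1}^k$. At step $i$, some execution on $S+a$ removes $b^k$ and leaves $a^{k+1}$, while some execution on $S+b$ removes $a^k$ and leaves $b^{k+1}$. Since $k+1<2k$, these remainders are the last clusters. They are the only clusters of size $k+1$, so the bijection in Definition 2 would have to pair them. But they have no record in common. □

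The sufficiency argument uses neither $k\ge2$ nor repeated records. It also shows that clusters can be paired by their index, which is what Section 4 needs.

### 3.2 Scope of the necessity statement

This subsection is not needed for the proof above. It shows that necessity fails under two other readings of the statement.

First, repeated records cannot be excluded. Take a fixed sequence of total orders on $D=\mathbb N$ with $<_0$ the usual order, and form a second sequence by exchanging the two least values in $<_0$. For $k\ge2$, the two sequences give the same clusters on every data set without repetitions. An algorithm free to use either is thus insensitive on such data sets.

Second, the family $\mathcal O$ cannot be allowed to depend on the input. This remains so even if we only ask that some fixed sequence give the same clusters. Our example uses median splits, as in Mondrian partitioning [6].

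**Proposition 2** *Let $k\ge2$ and $D=\{a,b,c,d\}$. Total orders in Algorithm 1 can be chosen as a function of the input so that the algorithm is insensitive, although no fixed sequence of total orders yields the same partition on all inputs.*

*Proof.* On inputs of size other than $4k$, use the order $a,b,c,d$ at every step. On inputs of size $4k$, split the data into halves by the order $a,b,c,d$, and split each half into two clusters of size $k$ by the order $b,a,d,c$. Each cluster results from a fixed succession of truncations, so this rule is insensitive by Lemma 1.

We check that Algorithm 1 can produce the four clusters. A cluster that shares at most one value with the other remaining records comes first under a suitable total order: list its unshared values, then the shared one, then the rest. Now the two sides of any split share at most one value. If both clusters of the first half contain a value shared with the second half, this is their only shared value, and either can be removed first. Otherwise one of them shares nothing with the second half, and it can be removed first. Its sibling can be removed next, and then the second half is split.

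Finally, let $v$ be the least value under the first order of a fixed sequence. That sequence forms the cluster $v^k$ on every input of size $4k$ that contains $k$ copies of $v$. Our rule, however, separates the copies of $a$ in $a^k+b+c^{3k-1}$, and those of $b$ in $a^{2k-1}+b^k+d^{k+1}$. Exchanging $a$ with $d$ and $b$ with $c$ reverses both splitting orders, and so gives such inputs for $d$ and $c$. No choice of $v$ is possible. □

## 4 Differentially private data sets from truncations

Let $D\subset\mathbb R^m$ have $L_1$-diameter $\Delta$, with $0<\Delta<\infty$. Fix the number of records $n\ge k$ and put $q=\lfloor n/k\rfloor$. Releasing the records directly through the Laplace mechanism takes noise of scale $\Delta/\varepsilon$. The reduction described in [10, Section 4] now follows.

**Proposition 3** *Let Algorithm 1 use a fixed sequence of total orders, and let $\mu_i$ be the mean of $C_i$. Each $\mu_i$ has sensitivity at most $\Delta/k$. Moreover, the following release is $\varepsilon$-differentially private: add independent Laplace noise of scale $q\Delta/(k\varepsilon)$ to each coordinate of each $\mu_i$, and output $|C_i|$ copies of the noisy $\mu_i$, for $i=0,\dots,q-1$ in turn.*

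*Proof.* By the sufficiency argument, the $i$-th clusters of neighboring inputs have the form $T+y$ and $T+y'$. Their means are at distance $\|y-y'\|_1/|C_i|\le\Delta/k$. Hence $(\mu_0,\dots,\mu_{q-1})$ has sensitivity at most $q\Delta/k$, and its noisy version is $\varepsilon$-differentially private. The output is a function of that noisy vector, because the cluster sizes depend only on $n$ and $k$. □

The noise scale is at most $n\Delta/(k^2\varepsilon)$, which is below $\Delta/\varepsilon$ when $k>\sqrt n$.

It matters that the output is listed by cluster. In [10, Proposition 3], the bound $\Delta/k$ is stated for the centroid attached to the $r$-th input record, and with that indexing it fails. Take $D=[0,1]$ with the usual order at every step, and $n=3k$. Let the other records be $k-1$ zeros, $k-1$ ones and $k+1$ copies of $1/2$. When the $r$-th record changes from $0$ to $1$, it moves from the first cluster to the last, and its centroid also changes from $0$ to $1$.

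## 5 Conclusions

Fixed total orders give insensitive microaggregation because a cluster and its remainder are both truncations, and truncations preserve neighbors. Conversely, for $k\ge2$ and with repeated records allowed, any tie or any input-independent freedom in the orders is exposed by data sets on just two values.

Two questions remain:

- Lemma 1 makes every fixed tree of splits insensitive, when each split has a prescribed total order and prescribed sizes. Do such trees give more homogeneous clusters in practice than Algorithm 1?
- By Proposition 2, fixed sequences of orders do not account for all insensitive partitioning rules. Is there a structural description of the whole class?
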